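\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{notation}{Notation}
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{Removing the Slow Convergence Caused by Low-dimensional Data:\\ Step Size Warm-up Whitens the Input of a Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When data deviate from a subspace of $\mathbb R^d$ by noise of size $\sigma$, the normal derivative of a balanced linear network converges on the time scale $\sigma^{-2}$, whatever the depth. We show that gradient descent can remove this side effect by itself. If a two-layer linear network starts from a large first layer and the step size grows geometrically, then oscillations at the edge of stability whiten the data. We prove this for any number of simultaneously unstable directions, with a small label noise that serves only to trigger the oscillations. The number of steps drops from $\sigma^{-2}$ to a power of $\log(1/\sigma)$. For data with an arbitrary spectrum and condition number $\kappa$, warm-up with clipping takes $\sqrt\kappa$ steps with two layers, and $\kappa^{1/L}$ steps with $L$ layers added one at a time, up to factors polynomial in the dimension, the depth and logarithms. We also show that the two-layer trade-off between training time and conditioning is optimal.
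\end{abstract}

\section{Introduction}
Many data sets are concentrated near a low dimensional subset $\mathcal M$ of the space $\mathbb R^d$ in which they are recorded. He, Tsai and Ward \cite{HTW} studied the consequences for a trained network $f_\theta$ when $\mathcal M$ is a subspace and the data deviate from it by noise of size $\sigma$. They measured stability by the normal derivative $\partial f_\theta/\partial n_{\mathcal M}$ and found a dilemma. If $\sigma=0$, the first-layer weights that act on $\mathcal M^\perp$ never move. If $\sigma>0$, the optimal linear network on $N$ points has a normal derivative of size $\mathcal O(1/(\sigma\sqrt N))$, but gradient flow with balanced layers approaches it only on the time scale $\sigma^{-2}$ \cite[Theorems 2.1 and 2.2]{HTW}. They asked whether the architecture and the optimization method can be chosen so as to regulate the normal derivative.

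There is a good reason to expect that the cost $\sigma^{-2}$ is unavoidable: the weights acting on $\mathcal M^\perp$ decay this slowly in every smooth architecture (Proposition~\ref{prop:barrier}). We show that the cost can nevertheless be avoided, because those weights do not have to move. When the step size is raised past the stability threshold, gradient descent shrinks the weights acting on $\mathcal M$, each by just the amount that restores stability. The slow weights stay large. The first layer thereby becomes a whitening matrix, and the second layer faces a well conditioned problem.

Our results are the following. Here $\Sigma$ is the second moment matrix of the data.
\begin{enumerate}
\item \emph{Warm-up whitens the data.} Let the first layer $W$ start at a large scale $\nu$, and let the step size $\bar\eta_t$ grow geometrically. Theorem~\ref{thm:white} shows that
\[
W_t^TW_t\approx\min\Big\{\nu^2I,\ \frac{2}{\bar\eta_t}\Sigma^{-1}\Big\}
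\]
throughout the warm-up, with a small relative error in every direction. No assumption is made on the trajectory or on the number of eigenvalues at the edge of stability.
\item \emph{The slow convergence disappears.} For the data of \cite{HTW}, the normal derivative converges in a number of steps that is polynomial in $\log(1/\sigma)$ and $\dim\mathcal M$. The ratio of the nonzero Hessian eigenvalues at the limit is bounded independently of $\sigma$ (Corollary~\ref{cor:low}).
\item \emph{Depth accelerates least squares.} For any spectrum with condition number $\kappa$, the dependence of the number of steps on $\kappa$ is, up to logarithms,
\begin{itemize}
\item $\sqrt\kappa$ for two layers, without momentum;
\item $\kappa^{1/L}$ for $L$ layers added one at a time (Theorem~\ref{thm:depth}).
\end{itemize}
Proposition~\ref{prop:lower} shows that no two-layer schedule that stays within a constant factor of the stability threshold improves the conditioning at a better rate in $\kappa$.
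\end{enumerate}

The rest of this section fixes the setting and describes the mechanism in one variable. Section~\ref{sec:white} proves the whitening theorem. Section~\ref{sec:fast} derives the convergence rates, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:summary} concludes.

\subsection{The basic setting}
We are given points $(\bm x_i,g_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,N$, and write $\langle\cdot\rangle_N$ for the average over them. We normalize the data so that
\begin{equation}\label{eq:data}
\kappa^{-1}I\preceq\Sigma:=\langle\bm x\bm x^T\rangle_N\preceq I,\qquad \langle g^2\rangle_N\le1,
\end{equation}
with $\kappa\ge2$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$. The main example is the model of \cite{HTW},
\begin{equation}\label{eq:model}
\bm x_i=Q\begin{pmatrix}x_i\\ \sigma y_i\end{pmatrix},\qquad x_i\in\mathbb R^{d_x},\quad y_i\in\mathbb R^{d_y},
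\end{equation}
where $Q$ is orthogonal and $\mathcal M$ is spanned by its first $d_x$ columns.

The network and the loss are
\[
f_\theta(\bm x)=a^TW\bm x,\qquad J(\theta)=\frac1{2N}\sum_{i=1}^N\big(f_\theta(\bm x_i)-g_i\big)^2,
\]
with $\theta=(W,a)\in\mathbb R^{n\times d}\times\mathbb R^n$ and $n\ge d$. We write $\bm w=W^Ta$ for the end-to-end weights and $\bm w^*$ for the least squares solution. In the model \eqref{eq:model} we have $Q^T\bm w=(w_x,w_y)$, and $w_y$ is the normal derivative. At a minimizer, the nonzero eigenvalues of $\nabla^2J$ are those of
\begin{equation}\label{eq:H}
H(\theta)=\Sigma^{1/2}\big(W^TW+|a|^2I\big)\Sigma^{1/2}.
\end{equation}

Training begins with a warm-up of $T$ steps, during which the step size grows by a factor $R\ge2$:
\begin{equation}\label{eq:warm}
\theta_{t+1}=\theta_t-\eta_t\nabla J_t(\theta_t)\quad(0\le t<T),\qquad \bar\eta_t=\nu^{-2}R^{t/T}\quad(0\le t\le T).
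\end{equation}
Here $J_t$ is the loss with each label perturbed by a fresh $N(0,s^2)$ variable, $0<s\le1$. Our bounds depend on $s$ only through $\log(1/s)$. We consider two rules:
\begin{enumerate}
\item the \emph{plain} rule $\eta_t=\bar\eta_t$;
\item the \emph{clipped} rule $\eta_t=\min\{\bar\eta_t,\ c/\sqrt{2J(\theta_t)}\}$, with a constant $c>0$.
\end{enumerate}
After the warm-up we halve the step size and run ordinary gradient descent:
\begin{equation}\label{eq:final}
\theta_{t+1}=\theta_t-\tfrac12\bar\eta_T\nabla J(\theta_t)\qquad(t\ge T).
\end{equation}

\begin{notation}
$|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. The minimum of two commuting symmetric matrices is taken eigenvalue by eigenvalue. $C$ denotes absolute constants that may change from line to line. They do not depend on the large absolute constant $C_0$ below, which is chosen last.
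\end{notation}

\subsection{A motivating example: one input variable}
Let $d=n=1$, $\Sigma=\lambda$ and $g=0$. One step of gradient descent reads
\[
a\leftarrow(1-\eta\lambda W^2)\,a,\qquad W\leftarrow(1-\eta\lambda a^2)\,W.
\]
Suppose that $|a|\ll|W|$. While $\eta\lambda W^2<2$, the weight $a$ decays and $W$ hardly moves. Once $\eta\lambda W^2>2$, the weight $a$ oscillates with growing amplitude, and this shrinks $W$ until the oscillation stops. If $\eta$ grows slowly, we therefore expect $W^2\approx\min\{\nu^2,2/(\eta\lambda)\}$.

Theorem~\ref{thm:white} says that every eigendirection of $\Sigma$ behaves in this way. This is not obvious, since the directions do not decouple. Each step adds a rank one matrix to $W$, and several directions oscillate at once. Moreover, some columns of $W$ must shrink by the factor $\sigma$, so an error that is small early in training could dominate them at the end.

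\section{Linear networks at the edge of stability}\label{sec:white}

\paragraph{Prior works related to large step sizes.}
Cohen et al.\ \cite{EoS} observed that gradient descent on neural networks typically runs with the top Hessian eigenvalue near $2/\eta$. That an unstable step size lowers the curvature of a product of two layers is the catapult effect \cite{catapult}; see \cite{WCZT,Ahn} for rigorous results on factorization and single neuron models. Damian, Nichani and Lee \cite{DNL} analyzed this self-stabilization for general losses, under assumptions along the trajectory that include a single unstable eigenvalue. The central flows of \cite{central} describe several unstable eigenvalues, but are derived informally. Experiments show that warm-up drives networks to regions of lower curvature \cite{Gilmer,Kalra}, and \cite{Das} studies how finite steps erode the quantities that gradient flow conserves. The mechanism in one variable is thus known. What is new here, to our knowledge, is the global analysis with many unstable directions and its consequences for conditioning.

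\subsection{The whitening theorem}
Let $1\le k\le d$ and $0<\mu\le1$ be such that the set
\[
\I=\{j:\lambda_j>1/R\}
\]
has at most $k$ elements and $\lambda_j\ge\mu$ for $j\in\I$. One may always take $k=d$ and $\mu=1/R$. Fix $\delta\in(0,1)$ and put $\Lambda=\log\frac{\nu N}{s\delta}$.

\begin{assumption}\label{as}
For some integer $m$, the parameters satisfy
\begin{align*}
\text{plain rule:}&\quad m\ge C_0k\Lambda/\mu,\quad T\ge m^{48};\\
\text{clipped rule:}&\quad m\ge C_0\Lambda,\quad T\ge k^5m^{19}/\mu,\quad c=1/(km^5).
\end{align*}
In both cases $\nu\ge T\sqrt{\max\{R,\kappa\}}$ and $\|\nu^{-2}W_0^TW_0-I\|_F\le1/(km^{10})$. The vector $a_0$ lies in the column space of $W_0$, and $|a_0|\le1$.
\end{assumption}

These conditions are compatible. With the smallest allowed $T$ and $\nu$, one can take $m=\mathcal O(\log\frac{R\kappa N}{\mu s\delta})$ for the clipped rule, and $k/\mu$ times this for the plain rule. The matrix $W_0$ can be $\nu$ times any matrix with orthonormal columns. Independent $N(0,\nu^2/n)$ entries also work, with high probability, when $n$ is large. The initialization uses no information about $\mathcal M$.

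\begin{theorem}\label{thm:white}
Under Assumption~\ref{as}, with probability at least $1-\delta$, for all $0\le t\le T$,
\[
\Big(1-\frac1m\Big)P_t\preceq W_t^TW_t\preceq\Big(1+\frac1m\Big)P_t,\qquad P_t:=\min\Big\{\nu^2I,\ \frac2{\bar\eta_t}\Sigma^{-1}\Big\}.
\]
\end{theorem}

Thus the hidden features $W_t\bm x$ have principal variances close to $\min\{\nu^2\lambda_j,2/\bar\eta_t\}$. The large ones are equalized and the small ones are preserved.

\subsection{Rescaled dynamics and a Lyapunov function}
The vector $a_t$ and the columns of $W_t$ stay in the column space of $W_0$, so we may assume that $n=d$. By rotating the inputs we may assume that $\Sigma$ is diagonal. Define
\[
b_t=\sqrt{\bar\eta_t}\,a_t,\qquad V_t=\sqrt{\bar\eta_t}\,W_t\Sigma^{1/2},\qquad K_t=V_t^TV_t,\qquad r_t=V_t^Tb_t=\bar\eta_t\Sigma^{1/2}\bm w_t.
\]
With $\beta=R^{1/(2T)}$ and $\gamma_t=\eta_t/\bar\eta_t$, the iteration \eqref{eq:warm} becomes
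\begin{equation}\label{eq:dyn}
b_{t+1}=\beta(b_t-V_te_t),\qquad V_{t+1}=\beta(V_t-b_te_t^T\Sigma),\qquad e_t=\gamma_t(r_t-\xi_t).
\end{equation}
The labels enter through $\xi_t=\bar\eta_t(u+sN^{-1/2}Z_t)$, where $u=\Sigma^{1/2}\bm w^*$ satisfies $|u|\le1$ and the $Z_t\sim N(0,I_d)$ are independent. Since $\bar\eta_t\le T^{-2}$, the triangle inequality gives
\begin{equation}\label{eq:clip}
\big|\bar\eta_t\sqrt{2J(\theta_t)}-|r_t|\big|\le T^{-2}.
\end{equation}
The predicted value of $K_t$ and the relative error are
\[
D_t=\min\{2I,R^{t/T}\Sigma\}\succeq\Sigma,\qquad E_t=D_t^{-1/2}K_tD_t^{-1/2}-I.
\]
Theorem~\ref{thm:white} asserts that $\|E_t\|\le1/m$. We use the parameters
\[
\begin{array}{llll}
\text{plain rule:}&\tau=m^{-3},&h=m^{-10},&B=m^{-4},\\
\text{clipped rule:}&\tau=m^{-1},&h=1/(km^3),&B=10c,
\end{array}
\]
and in both cases $c=h/m^2$, $\ell=m/h$ and $\iota=\sqrt{(h+B^2)k\Lambda}$. Assumption~\ref{as} implies
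\begin{equation}\label{eq:par}
T\ge\frac{km^7}{\mu h^4},\qquad \tau\Lambda\le\frac1{C_0},\qquad \iota^2\le\frac{2\tau^2}{C_0},\qquad \log T\le\Lambda,\qquad\log R\le2\Lambda.
\end{equation}
In particular $\beta-1\le c^2$ and $1/T\le\tau B$.

Call the time $t$ \emph{regular} if $\|E_t\|\le\tau$ and $|b_t|\le B$. At a regular time $V_t$ is invertible, $\|V_t\|\le3/2$ and $K_{t,jj}\ge\lambda_j/2$. By \eqref{eq:clip}, also $\gamma_t\ge1/16$.

Put $z_t=V_t^{-1}b_t$ and $p_t=\Sigma^{1/2}z_t=W_t^{-1}a_t$. Our Lyapunov function is
\begin{equation}\label{eq:Phi}
\Phi_t=\sum_{j=1}^d\log K_{t,jj}-\log\det K_t-\log(1-|p_t|^2).
\end{equation}
The first two terms form the defect in Hadamard's inequality. This defect is unchanged when a column of $W_t$ is rescaled, which is why early errors are not amplified. The matrix $(K_{t,ij}/\sqrt{K_{t,ii}K_{t,jj}})$ has trace $d$, so in terms of its eigenvalues $\alpha_j$ the defect equals $\sum_j(\alpha_j-1-\log\alpha_j)$. Hence $\Phi_t\ge|p_t|^2$, and
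\begin{equation}\label{eq:recover}
\Phi_t\le C\iota^2\ \text{ and }\ \max_j\Big|\frac{K_{t,jj}}{D_{t,jj}}-1\Big|\le C\iota\quad\Longrightarrow\quad\|E_t\|\le C\iota\le\tau.
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that $\|E_t\|\le\tau$, $|b_t|\le2B$, $|\xi_t|\le c$ and $1/16\le\gamma_t\le1$. Then $V_{t+1}$ is invertible and the following hold.
\begin{enumerate}
\item $z_{t+1}=\rho_tz_t-e_t$, where $|\rho_t-1|\le CB^2$ and $1-|p_{t+1}|^2\ge\rho_t^2(1-|p_t|^2)$.
\item There are numbers with $\frac12\lambda_je_{t,j}^2\le\omega_{t,j}\le CB^2$ and $\sum_j|\upsilon_{t,j}|\le C|e_t||\xi_t|$ such that
\begin{equation}\label{eq:col}
\log K_{t+1,jj}=\log K_{t,jj}+2\log\beta-\omega_{t,j}+\upsilon_{t,j}.
\end{equation}
\item With the same numbers,
\begin{equation}\label{eq:dPhi}
\Phi_{t+1}-\Phi_t\le\sum_j\omega_{t,j}\Big(\frac{\gamma_tK_{t,jj}}2-1+C|b_t|^2+Ch\Big)+C|e_t||\xi_t|.
\end{equation}
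\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $t$ and put $q=\Sigma^{1/2}e$. Since $\Sigma\preceq D\preceq2K$, we have $|p|\le2|b|$. Also $|q|\le|e|\le\frac32|b|+c\le CB$.

By \eqref{eq:dyn}, $V_{t+1}=\beta V(I-ze^T\Sigma)$ and $b_{t+1}=\beta V(z-e)$. Therefore
\[
\det K_{t+1}=\beta^{2d}(1-p\cdot q)^2\det K,\qquad z_{t+1}=\rho z-e,\qquad\rho=\frac{1-|q|^2}{1-p\cdot q}.
\]
Substituting $p_{t+1}=\rho p-q$ and then using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
\begin{aligned}
(1-p\cdot q)^2(1-|p_{t+1}|^2)&=(1-|q|^2)\big(1-|p|^2+|p|^2|q|^2-(p\cdot q)^2\big)\\
&\ge(1-|q|^2)(1-|p|^2).
\end{aligned}
\end{equation}
This implies the first claim.

The $j$-th column of $V_{t+1}$ is $\beta(V_j-\lambda_je_jb)$, and $V_j\cdot b=r_j=e_j/\gamma+\xi_j$. Thus
\[
K_{t+1,jj}=\beta^2K_{jj}\Big(1-\psi_j-\frac{2\lambda_je_j\xi_j}{K_{jj}}\Big),\qquad \psi_j=\frac{q_j^2}{K_{jj}}\Big(\frac2\gamma-\lambda_j|b|^2\Big).
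\]
Since $\lambda_j/K_{jj}\le2$, the second claim holds with $\omega_j=-\log(1-\psi_j)\ge\psi_j$.

By \eqref{eq:col} and \eqref{eq:key}, the powers of $\beta$ cancel in $\Phi_{t+1}-\Phi_t$, and
\[
\Phi_{t+1}-\Phi_t\le(1+|q|^2)|q|^2-\sum_j\omega_j+C|e||\xi|.
\]
The third claim follows from $q_j^2\le\frac12\gamma K_{jj}(1+|b|^2)\omega_j$ and $|q|^2\le C|b|^2+h$.
\end{proof}

Up to small errors, \eqref{eq:col} says that a gradient step can only shorten the columns. Inequality \eqref{eq:dPhi} says that shortening a column with $K_{jj}<2$ lowers the nonnegative quantity $\Phi$. If no diagonal entry is much above $2$, then $\Phi$ stays near zero, and so columns can shorten only while they are at the edge of stability.

We need two more lemmas, both proved in the appendix. The first says that the stable coordinates carry little of the oscillation. A superscript $\I$ denotes restriction to the coordinates in $\I$.

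\begin{lemma}\label{lem:low}
Let $t\le T$. Suppose that the times $0,\dots,t$ are regular and $|\xi_i|\le C\Lambda/T^2$ for $i<t$. Then
\[
|b_t|\le2|r_t^{\I}|+C\tau\sum_{i<t}\frac{|b_i|}{t-i}+\frac{C\Lambda}T\le2|r_t^\I|+C\tau\Lambda B.
\]
\end{lemma}

The second says that an instability cannot stay dormant. This is the only place where we need $s>0$.

\begin{lemma}\label{lem:seed}
With probability at least $1-\delta$, we have $|\xi_t|\le C\Lambda/T^2$ for all $t<T$, and there is no $i\le T-\ell$ such that
\begin{equation}\label{eq:dormant}
\|K_i\|\ge2+h,\qquad\text{while}\quad\|V_t\|\le\frac32\ \text{ and }\ |b_t|\le\frac c2\quad\text{for }i\le t\le i+\ell.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:white}}
We work on the event of Lemma~\ref{lem:seed} and show by induction that every time up to $T$ is regular.

At time $0$ we have $E_0=\nu^{-2}W_0^TW_0-I$, so $\|E_0\|_F\le h$. Also $|b_0|\le1/T$ and $|z_0|\le2\sqrt\kappa/\nu\le2/T$. So time $0$ is regular, and
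\[
\Phi_0\le\operatorname{tr}E_0-\log\det(I+E_0)+2|p_0|^2\le h.
\]
Now let $t<T$ and suppose that the times $0,\dots,t$ are regular. The error terms $C|e_i||\xi_i|$ of Lemma~\ref{lem:step} add up to at most $h$ over $i\le t$.

\paragraph{Step 1: the total oscillation is bounded.}
Put $\Omega_i=\sum_{j\in\I}\omega_{i,j}$. Summing \eqref{eq:col} over time and using $K_{t,jj}\ge\lambda_j/2$ gives $\sum_{i\le t}\omega_{i,j}\le\log R+C$. Hence
\begin{equation}\label{eq:total}
\sum_{i\le t}\Omega_i\le Ck\Lambda.
\end{equation}
Since $\Omega_i\ge\frac\mu2|e_i^\I|^2$ and $\gamma_i\ge1/16$, Lemma~\ref{lem:low} yields
\begin{equation}\label{eq:bOmega}
|b_i|\le C\sqrt{\Omega_i/\mu}+C\tau\sum_{i'<i}\frac{|b_{i'}|}{i-i'}+\frac{C\Lambda}T\qquad(i\le t).
\end{equation}
By Young's inequality, the middle term is a convolution whose norm on square summable sequences of length $T$ is at most $C\tau\Lambda\le1/2$. Therefore $\sum_{i\le t}|b_i|^2\le Ck\Lambda/\mu$. In particular, the number $M$ of times $i\le t$ with $|b_i|>c/2$ is at most $Ck\Lambda/(\mu c^2)$.

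\paragraph{Step 2: no column overshoots.}
Fix $j$ and $1\le i\le t+1$. Let $i_0$ be the last time before $i$ with $K_{i_0,jj}\le2+h$; time $0$ has this property. At the times strictly between $i_0$ and $i$ we have $\|K\|>2+h$. By Lemma~\ref{lem:seed}, any $\ell+1$ consecutive such times include one with $|b|>c/2$. So $i-i_0\le(M+1)(\ell+1)$, and by \eqref{eq:par},
\[
2(i-i_0)\log\beta\le\frac{Ck\Lambda^2\ell}{\mu c^2T}\le\frac{C\Lambda^2}{m^2}\,h\le h.
\]
It follows from \eqref{eq:col} that
\begin{equation}\label{eq:over}
K_{i,jj}\le2+Ch\qquad\text{for all $j$ and all }i\le t+1.
\end{equation}

\paragraph{Step 3: no column shrinks too much.}
We sum \eqref{eq:dPhi} over time. For $j\in\I$, \eqref{eq:over} bounds the bracket by $-(1-K_{i,jj}/2)_++C(h+|b_i|^2)$. For $j\notin\I$ we have $K_{i,jj}\le1+\tau$, so the bracket is at most $-\frac12(1-K_{i,jj}/2)$. With \eqref{eq:total} we obtain, for every $t'\le t+1$,
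\begin{equation}\label{eq:main}
\Phi_{t'}+\frac12\sum_{i<t'}\sum_j\omega_{i,j}\Big(1-\frac{K_{i,jj}}2\Big)_+\le Chk\Lambda+C\sum_{i\le t}|b_i|^2\Omega_i\le C\iota^2.
\end{equation}
Fix $j$. By \eqref{eq:main}, the sum of $\omega_{i,j}$ over the times $i\le t$ with $K_{i,jj}\le2(1-\iota)$ is at most $C\iota$. Sum \eqref{eq:col} starting from the last time $i\le t$ with $K_{i,jj}>2(1-\iota)$, or from time $0$ if there is none. The first step has $\omega_{i,j}\le CB^2$, so we get
\[
K_{t+1,jj}\ge(1-C\iota)\min\{2,R^{(t+1)/T}\lambda_j\}=(1-C\iota)D_{t+1,jj}.
\]
In the other direction, \eqref{eq:col} and \eqref{eq:over} give $K_{t+1,jj}\le(1+Ch)D_{t+1,jj}$. By \eqref{eq:recover}, $\|E_{t+1}\|\le\tau$.

\paragraph{Step 4: the amplitude under the clipped rule.}
It remains to show that $|b_{t+1}|\le B$. With clipping, $|e_t|\le2c$ by \eqref{eq:clip}. If $|b_t|\le6c$, then $|b_{t+1}|\le9\beta c\le10c$. Otherwise Lemma~\ref{lem:low} gives $|r_t|\ge5c/2$, so $1/16\le\gamma_t\le1/2$, and
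\[
|b_t-\gamma_tV_tr_t|^2=|b_t|^2-2\gamma_t|r_t|^2+\gamma_t^2r_t^TK_tr_t\le|b_t|^2-\frac78\gamma_t|r_t|^2\le\Big(100-\frac13\Big)c^2.
\]
Hence $|b_{t+1}|\le\beta(9.99c+2|\xi_t|)\le10c=B$.

\paragraph{Step 5: the amplitude under the plain rule.}
Now $\gamma_i=1$ and $\|I-V_iV_i^T\|\le1+2\tau$, so the amplitude grows slowly:
\begin{equation}\label{eq:slow}
|b_{i+1}|\le(1+3\tau)|b_i|+2|\xi_i|\qquad(i\le t).
\end{equation}
It therefore suffices to prove that $|b_t|\le B/2$. We do this by improving the last bound in \eqref{eq:main}.

By \eqref{eq:bOmega}, $|b_{i'}|^2\le C\Omega_{i'}/\mu+C(\tau\Lambda B)^2$. By \eqref{eq:slow}, $|b_i|\le C|b_{i'}|+C\Lambda/T$ whenever $i-1/\tau<i'\le i$. We average over these $i'$, or take $i'=0$ if $i<1/\tau$, and find
\[
|b_i|^2\le\frac{C\tau}\mu\sum_{i-1/\tau<i'\le i}\Omega_{i'}+C(\tau\Lambda B)^2.
\]
Divide $\{0,\dots,t\}$ into consecutive blocks $S$ of length $1/\tau$, the last one possibly shorter, and put $\omega_{S,j}=\sum_{i\in S}\omega_{i,j}$. The sum over $i'$ involves only the block of $i$ and the preceding block. So the Cauchy--Schwarz inequality and \eqref{eq:total} give
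\begin{equation}\label{eq:block}
\sum_{i\le t}|b_i|^2\Omega_i\le\frac{C\tau k}\mu\sum_S\sum_{j\in\I}\omega_{S,j}^2+C(\tau\Lambda B)^2k\Lambda.
\end{equation}
We have $\omega_{S,j}\le CB^2/\tau\le1$ and $2\tau^{-1}\log\beta\le h$. Hence \eqref{eq:col}, together with \eqref{eq:over} at the start of the block, shows that
\[
\Big(1-\frac{K_{i,jj}}2\Big)_+\ge\frac12\sum_{i'\in S,\ i'<i}\omega_{i',j}-Ch\qquad(i\in S).
\]
Expanding the square then gives
\[
\omega_{S,j}^2\le4\sum_{i\in S}\omega_{i,j}\Big(1-\frac{K_{i,jj}}2\Big)_++C(h+B^2)\,\omega_{S,j}.
\]
By \eqref{eq:total} and \eqref{eq:main}, the double sum in \eqref{eq:block} is at most $CB^2k\Lambda$. We insert \eqref{eq:block} into \eqref{eq:main} and use $k\Lambda/\mu\le m$:
\[
\frac{\Phi_t}\mu\le C\big(hm+\tau m^2B^2+\tau^2m^3B^2\big)\le\frac{CB^2}m.
\]
Finally, $r_t=D_tz_t+D_t^{1/2}E_tD_t^{1/2}z_t$ and $\mu|z_t^\I|^2\le|p_t|^2\le\Phi_t$. So $|r_t^\I|\le2\sqrt{\Phi_t/\mu}+C\tau B$, and Lemma~\ref{lem:low} gives
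\[
|b_t|\le CB/\sqrt m+C\tau\Lambda B\le B/2.
\]
This completes the induction and the proof.\hfill$\square$

\paragraph{Related work.}
For $d=1$, identity \eqref{eq:key} is the familiar fact that a gradient step multiplies the imbalance $W^2-a^2$ by $1-q^2$; see, for example, \cite{Ahn}. The update $V\mapsto V(I-ze^T\Sigma)$ resembles Shor's space dilation \cite{Shor}, and our use of a log determinant is in the spirit of the analysis of quasi-Newton methods in \cite{BN}. Label noise is known to lower the curvature through its own drift \cite{Blanc,DML}. That drift is proportional to $s^2$, whereas here $s$ may be any fixed power of $1/\kappa$ without changing the order of $T$.

\section{Fast convergence and the effect of depth}\label{sec:fast}
We first show that the conditioning gained in the warm-up is permanent.

\begin{theorem}\label{thm:conv}
Let $\lambda_*=\min\{1,R\lambda_d\}$. Under Assumption~\ref{as}, with probability at least $1-\delta$, the iterates \eqref{eq:final} satisfy
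\[
J(\theta_t)-\min J\le\nu^4e^{-\lambda_*(t-T)/2}\qquad\text{for all }t\ge T.
\]
They converge to a minimizer at which the nonzero eigenvalues of $\nabla^2J$ are within a factor $3/\lambda_*$ of each other.
\end{theorem}

\begin{proof}
For $t\ge T$ we rescale with $\bar\eta_T$. Then \eqref{eq:dyn} and Lemma~\ref{lem:step} apply with $\beta=1$, $\gamma_t=1/2$, $D_t=D_T\succeq\lambda_*I$ and $\xi_t=\xi:=\bar\eta_Tu$. Note that $|\xi|\le\lambda_*/T^2$ and $2e_t=\bar\eta_T\Sigma^{1/2}(\bm w_t-\bm w^*)$. By the proof of Theorem~\ref{thm:white}, time $T$ is regular and satisfies the premises of \eqref{eq:recover}.

We show by induction that $\|E_t\|\le\tau$ and $|b_t|\le2B$. Suppose that this holds for $T\le i\le t$. Multiplying out $V_{i+1}^Tb_{i+1}$ gives
\[
e_{i+1}=\Big(I-\tfrac12\big[K_i+(b_i\cdot b_{i+1})\Sigma\big]\Big)e_i.
\]
Since $|b_i\cdot b_{i+1}|\le CB^2$ and $\Sigma\preceq D_T$, the matrix in square brackets lies between $\frac12D_T$ and $\frac54D_T$. So $|e_{i+1}|\le(1-\lambda_*/4)|e_i|$, and
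\[
\sum_{T\le i\le t}|e_i||\xi|\le CB/T^2\le\min\{h,B^2\}.
\]
Next,
\[
|b_{i+1}|^2=|b_i|^2-4|e_i|^2-2\xi\cdot e_i+e_i^TK_ie_i\le|b_i|^2+2|e_i||\xi|,
\]
which gives $|b_{t+1}|\le2B$. Because $\gamma_i=1/2$, every bracket in \eqref{eq:dPhi} is at most $-1/4$. Hence
\[
\Phi_{t+1}+\frac14\sum_{T\le i\le t}\sum_j\omega_{i,j}\le\Phi_T+Ch\le C\iota^2.
\]
By \eqref{eq:col}, each $\log K_{jj}$ has changed by at most $C\iota^2$ since time $T$. Now \eqref{eq:recover} gives $\|E_{t+1}\|\le\tau$, which completes the induction.

The bound on the loss follows from $J(\theta_t)-\min J=2|e_t|^2/\bar\eta_T^2$. The parameters converge because $\sum_t|e_t|<\infty$. The last claim follows from $\bar\eta_TH(\theta_t)=K_t+|b_t|^2\Sigma$.
\end{proof}

\subsection{Low-dimensional data}
In the model \eqref{eq:model}, let $\langle A\rangle_N$ be the second moment matrix of the vectors $(x_i,y_i)$. It does not depend on $\sigma$.

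\begin{corollary}\label{cor:low}
Suppose that $\mu I\preceq\langle A\rangle_N\preceq I$, $\langle g^2\rangle_N\le1$ and $0<\sigma\le1/2$. Put $\Lambda_0=\log\frac N{\mu\sigma s\delta}$. The parameters can be chosen with $R=\sigma^{-2}$, $\nu=T/(\sigma\sqrt\mu)$ and
\[
T=\mathcal O\big((d_x\Lambda_0/\mu)^{48}\big)\ \text{ (plain rule)},\qquad T=\mathcal O\big(d_x^5\Lambda_0^{19}/\mu\big)\ \text{ (clipped rule)},
\]
so that the following holds with probability at least $1-\delta$. For every $\varepsilon\in(0,1)$,
\[
|w_y(t)-w_y^*|\le|\bm w_t-\bm w^*|\le\varepsilon\qquad\text{for all }t\ge T+\frac C\mu\Big(\Lambda_0+\log\frac1\varepsilon\Big).
\]
The nonzero Hessian eigenvalues at the limit are within a factor $3/\mu$ of each other.
\end{corollary}

\begin{proof}
The matrix $Q^T\Sigma Q$ lies between $\mu\operatorname{diag}(I,\sigma^2I)$ and $\operatorname{diag}(I,\sigma^2I)$. So $\lambda_{d_x}\ge\mu$, and $\mu\sigma^2\le\lambda_j\le\sigma^2$ for $j>d_x$. Apply Theorem~\ref{thm:conv} with $k=d_x$ and $\kappa=1/(\mu\sigma^2)$. Then $\lambda_*\ge\mu$, and $|\bm w-\bm w^*|^2\le2\kappa(J-\min J)$.
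\end{proof}

The number of steps involves the codimension only through $\log N$. For comparison, a balanced network of any fixed depth has $d_y$ eigenvalues of size $\mathcal O(\sigma^2)$ at its minimizer \cite[Theorem 2.2]{HTW}.

\subsection{Arbitrary spectra and deep networks}
Without a gap in the spectrum we take $k=d$ and $\mu=1/R$. The clipped warm-up then takes about $R$ steps, and the final phase about $\kappa/R$ steps. These balance at $R=\sqrt\kappa$. Each further layer can remove another factor $R$.

We grow a linear network $W^L\cdots W^1\bm x$ by greedy layerwise training, in the manner of \cite{greedy}. Let $\bm x^{(1)}=\bm x$. At stage $l=1,\dots,L-1$, run the warm-up on the data $(\bm x_i^{(l)},g_i)$, starting from $W_0=\nu I_d$ and $a_0=0$. If $l<L-1$, discard $a$, freeze $W^l=(\bar\eta_T/3)^{1/2}W_T$, and put $\bm x^{(l+1)}=W^l\bm x^{(l)}$. If $l=L-1$, continue with \eqref{eq:final}, and let $W^{L-1}=W$ and $W^L=a^T$. For $L=2$ this is just the algorithm of Section~1.1.

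\begin{theorem}\label{thm:depth}
Let the data satisfy \eqref{eq:data}, and let $\varepsilon\in(0,1)$, $L\ge2$, $R=4\kappa^{1/L}$ and $\Lambda_1=\log\frac{L\kappa N}{s\delta}$. There is a choice of $T,\nu,c$, depending only on $d,N,\kappa,L,s,\delta$, such that with probability at least $1-\delta$:
\begin{enumerate}
\item the clipped rule reaches $J-\min J\le\varepsilon$ in a total of
\[
\mathcal O\Big(\kappa^{1/L}\big(Ld^5\Lambda_1^{19}+\log\tfrac1\varepsilon\big)\Big)\quad\text{steps};
\]
\item if $L=\lceil\log_2\kappa\rceil+1$, the plain rule does so in $\mathcal O\big(L(d\Lambda_1)^{48}+\log\frac1\varepsilon\big)$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
At each stage apply Theorem~\ref{thm:white} with $k=d$, $\mu=1/R$ and failure probability $\delta/L$. The second moment matrix $\Sigma^{(l+1)}$ of $\bm x^{(l+1)}$ has the same eigenvalues as $K_T/3$. Hence $\Sigma^{(l+1)}\preceq I$ and
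\[
\lambda_{\min}(\Sigma^{(l+1)})\ge\tfrac14\min\big\{2,\ R\,\lambda_{\min}(\Sigma^{(l)})\big\}.
\]
By induction, $\lambda_{\min}(\Sigma^{(l)})\ge\min\{1/2,\kappa^{(l-1)/L-1}\}$, so \eqref{eq:data} holds at every stage. At stage $L-1$, Theorem~\ref{thm:conv} applies with $\lambda_*\ge\kappa^{-1/L}$. Add the $L-1$ warm-up lengths from Assumption~\ref{as} to the length of the final phase. In the second case, use $R\le8$.
\end{proof}

\paragraph{Related work.}
Arora, Cohen and Hazan \cite{ACH} proposed that depth acts as a preconditioner. With balanced layers they observed acceleration for $\ell^p$ losses with $p>2$, but not for least squares. Theorem~\ref{thm:depth} gives acceleration for least squares, from unbalanced layers and finite steps. Large steps are known to give a $\sqrt\kappa$ rate for regularized logistic regression on separable data \cite{WMB}.

For a linear model with a clustered spectrum, alternating small and very large steps also gives a polylogarithmic dependence on $\kappa$ \cite{Oymak,HLT}. The problem remains ill conditioned in that approach, and clustering is essential: a method whose coefficients are fixed in advance needs $\Omega(\sqrt\kappa)$ steps on general quadratics \cite{AS}. The schedule in the second part of Theorem~\ref{thm:depth} is also fixed in advance. It escapes that bound because the network learns the preconditioner.

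\section{The trade-off between training time and conditioning}\label{sec:lower}
We first make precise the obstacle mentioned in the introduction. Consider any network whose input enters only through $W\bm x$ plus a bias. Let $W_y$ consist of the last $d_y$ columns of $WQ$. Train by mini-batch gradient descent on \eqref{eq:model}, with $y\sim N(0,I)$ drawn afresh for every sample and step sizes determined by the past. Assume that the loss of a sample is $C^2$ in the first pre-activation, with derivatives of polynomial growth. Let $G_t$ be the Hessian of the expected loss at $\theta_t$ with respect to the first-layer bias.

\begin{proposition}\label{prop:barrier}
If $\eta_tG_t\preceq\Gamma I$ for all $t$ and $2\Gamma\sigma^2\le1$, then
\[
\mathbb E\|W_y(t)\|_F^2\ge(1-2\Gamma\sigma^2)^t\,\mathbb E\|W_y(0)\|_F^2.
\]
\end{proposition}

\begin{proof}
By Gaussian integration by parts in $y$, the expected gradient with respect to $W_y$ is $\sigma^2G_tW_y$. Given the past, the expectation of $\|W_y(t+1)\|_F^2$ is therefore at least $\|W_y(t)\|_F^2-2\eta_t\sigma^2\operatorname{tr}\big(W_y(t)^TG_tW_y(t)\big)$.
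\end{proof}

So at step sizes within a constant factor of stability, no such architecture forgets $W_y$ in $o(\sigma^{-2})$ steps. Corollary~\ref{cor:low} shows that this obstruction does not extend to the normal derivative. A similar argument limits the speed of whitening.

\begin{proposition}\label{prop:lower}
Let $\lambda_1=1$, $\lambda_d=1/\kappa$ and $W_0^TW_0=\nu^2I$. Train the two-layer linear network by gradient descent with any step sizes such that $\eta_t\|H(\theta_t)\|\le\Gamma$. The labels may change arbitrarily from step to step, subject to $\langle g^2\rangle_N^{1/2}\le\nu^2/\kappa$. Then, for every $j$,
\[
\operatorname{cond}H(\theta_t)\ge\frac{\kappa\lambda_j}9\qquad\text{for }t\le\frac1{8\Gamma\lambda_j}.
\]
\end{proposition}

\begin{proof}
Take $\Sigma$ diagonal and let $W_i$ be the $i$-th column of $W$. One step changes it by $-\eta(\lambda_i\,a\cdot W_i-\sqrt{\lambda_i}\,u_i)a$, where $|u|\le\nu^2/\kappa$. By \eqref{eq:H}, $\eta|a|^2\le\Gamma$ and $\eta\lambda_i|W_i|^2\le\Gamma$. As long as $\nu/2\le|W_i|\le3\nu/2$, the change therefore has norm at most
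\[
\Gamma\lambda_i|W_i|+\Gamma|u|/|W_i|\le4\Gamma\lambda_i\nu.
\]
So the norms of columns $j$ and $d$ stay in this range for $t\le1/(8\Gamma\lambda_j)$. During that time $\operatorname{cond}H\ge H_{jj}/H_{dd}\ge\lambda_j/(9\lambda_d)$.
\end{proof}

For a suitable spectrum, improving the condition number by a factor $R$ thus takes $\Omega(R)$ steps. The clipped rule attains this up to factors polynomial in $d$ and $\Lambda$. In particular, if $\kappa^{-1/2}$ is an eigenvalue of $\Sigma$, then $\max\{8\Gamma t,\ 9\operatorname{cond}H(\theta_t)\}\ge\sqrt\kappa$ for all $t$.

\section{Summary}\label{sec:summary}
The $\sigma^{-2}$ time scale of learning from nearly low-dimensional data governs the first-layer weights in the normal directions. It need not govern the function that the network computes. With a large first layer and a growing step size, gradient descent on a two-layer linear network whitens the data, and the normal derivative converges in polylogarithmic time. For general data, each additional layer lowers the exponent of the condition number.

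The results have limits. The large initialization allows the loss to be as large as a power of $\nu$ during the warm-up. We have not optimized the powers of the dimension and of the logarithms, which are far too large for the bounds to predict practical running times. The theorems describe what gradient descent does to a network, and are not meant to compete with conjugate gradients as a solver. Three questions remain open: whether the rate $\kappa^{1/L}$ holds when all layers are trained together with one step size, whether mini-batch noise can replace label noise, and how much of the whitening survives in ReLU networks.

\begin{thebibliography}{99}\small
\bibitem{Ahn} K.~Ahn, S.~Bubeck, S.~Chewi, Y.~T.~Lee, F.~Suarez, and Y.~Zhang. Learning threshold neurons via edge of stability. In \emph{NeurIPS}, 2023.
\bibitem{AS} Y.~Arjevani and O.~Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In \emph{ICML}, 2016.
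\bibitem{ACH} S.~Arora, N.~Cohen, and E.~Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In \emph{ICML}, 2018.
\bibitem{greedy} Y.~Bengio, P.~Lamblin, D.~Popovici, and H.~Larochelle. Greedy layer-wise training of deep networks. In \emph{NIPS}, 2006.
\bibitem{Blanc} G.~Blanc, N.~Gupta, G.~Valiant, and P.~Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. In \emph{COLT}, 2020.
\bibitem{BN} R.~H.~Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.}, 26:727--739, 1989.
\bibitem{central} J.~M.~Cohen, A.~Damian, A.~Talwalkar, J.~Z.~Kolter, and J.~D.~Lee. Understanding optimization in deep learning with central flows. In \emph{ICLR}, 2025.
\bibitem{EoS} J.~M.~Cohen, S.~Kaur, Y.~Li, J.~Z.~Kolter, and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. In \emph{ICLR}, 2021.
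\bibitem{DML} A.~Damian, T.~Ma, and J.~D.~Lee. Label noise SGD provably prefers flat global minimizers. In \emph{NeurIPS}, 2021.
\bibitem{DNL} A.~Damian, E.~Nichani, and J.~D.~Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In \emph{ICLR}, 2023.
\bibitem{Das} M.~Das, P.~Beneventano, S.~Dey, et al. Do deep networks forget initialization? A forgetting-time view of practical inductive bias. arXiv:2605.29152, 2026.
\bibitem{Gilmer} J.~Gilmer, B.~Ghorbani, A.~Garg, et al. A loss curvature perspective on training instabilities of deep learning models. In \emph{ICLR}, 2022.
\bibitem{HLT} J.~He, L.~Liu, and R.~Tsai. Data-induced multiscale losses and efficient multirate gradient descent schemes. arXiv:2402.03021, 2024.
\bibitem{HTW} J.~He, R.~Tsai, and R.~Ward. Side effects of learning from low-dimensional data embedded in a Euclidean space. arXiv:2203.00614, 2022.
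\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M.~Kakade, and M.~I.~Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.
\bibitem{Kalra} D.~S.~Kalra and M.~Barkeshli. Why warmup the learning rate? Underlying mechanisms and improvements. In \emph{NeurIPS}, 2024.
\bibitem{catapult} A.~Lewkowycz, Y.~Bahri, E.~Dyer, J.~Sohl-Dickstein, and G.~Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.
\bibitem{Oymak} S.~Oymak. Provable super-convergence with a large cyclical learning rate. \emph{IEEE Signal Process. Lett.}, 28, 2021.
\bibitem{Shor} N.~Z.~Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{WCZT} Y.~Wang, M.~Chen, T.~Zhao, and M.~Tao. Large learning rate tames homogeneity: Convergence and balancing effect. In \emph{ICLR}, 2022.
\bibitem{WMB} J.~Wu, P.~Marion, and P.~Bartlett. Large stepsizes accelerate gradient descent for regularized logistic regression. arXiv:2506.02336, 2025.
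\end{thebibliography}

\appendix
\section{Proofs of the auxiliary lemmas}
\subsection{Proof of Lemma~\ref{lem:low}}
Put $v_i=D_i^{1/2}z_i$. Then
\[
|b_i|^2=v_i^T(I+E_i)v_i,\qquad r_i=D_i^{1/2}(v_i+E_iv_i).
\]
Let $\Pi$ project onto the coordinates with $D_{t,jj}\le1$. Every other coordinate belongs to $\I$ and satisfies $|(v_t+E_tv_t)_j|\le|r_{t,j}|$. So $(1-\tau)|v_t|\le|r_t^\I|+|\Pi v_t|$, which gives
\begin{equation}\label{eq:split}
|b_t|\le2|r_t^\I|+2|\Pi v_t|.
\end{equation}

By Lemma~\ref{lem:step},
\[
z_{i+1}=(\rho_iI-\gamma_iD_i)z_i-\gamma_iD_i^{1/2}E_iv_i+\gamma_i\xi_i.
\]
The same lemma gives $\rho_i^2\le(1-|p_{i+1}|^2)/(1-|p_i|^2)$, so every product of consecutive $\rho_i$ with $i<t$ is at most $2$.

Fix a coordinate $j$ with $D_{t,jj}\le1$ and write $\alpha_i=D_{i,jj}$. For $i\le t$ these numbers form a geometric sequence in $(0,1]$. Since $1/16\le\gamma_i\le1$ and $|\rho_i-1|\le1/10$, we have $|\rho_i-\gamma_i\alpha_i|\le\rho_ie^{-\alpha_i/20}$. By the arithmetic--geometric mean inequality, $\sum_{i<i'<t}\alpha_{i'}\ge(t-i-1)\sqrt{\alpha_i\alpha_t}$. Therefore
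\[
\sqrt{\alpha_t\alpha_i}\prod_{i<i'<t}|\rho_{i'}-\gamma_{i'}\alpha_{i'}|\le2\sup_{0<\alpha\le1}\alpha e^{-(t-i-1)\alpha/20}\le\frac C{t-i}.
\]
This bound is uniform in $j$, and the matrices $\rho_iI-\gamma_iD_i$ are diagonal. Unrolling the recursion thus gives
\[
|\Pi v_t|\le2|z_0|+C\sum_{i<t}\frac{|E_iv_i|}{t-i}+2\sum_{i<t}|\xi_i|\le C\tau\sum_{i<t}\frac{|b_i|}{t-i}+\frac{C\Lambda}T,
\]
where we used $|z_0|\le2/T$. With \eqref{eq:split} this proves the first inequality. The second follows from $|b_i|\le B$, $\log T\le\Lambda$ and $1/T\le\tau B$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:seed}}
By Gaussian concentration, with probability at least $1-\delta/2$ we have $|Z_t|\le\sqrt d+\sqrt{2\log(2T/\delta)}$ for all $t<T$. Since $d\le N$ and $\bar\eta_t\le T^{-2}$, this gives the bound on $\xi_t$.

For the second claim we use the two-trajectory argument of Jin et al.\ \cite{Jin}. Fix $i\le T-\ell$. Let $\mathcal E_i$ be the event that \eqref{eq:dormant} holds and that the bound on $\xi_t$ holds for $i\le t<i+\ell$. Condition on $(b_i,V_i)$. Let $v$ be a top unit eigenvector of $K_i$ and put $\chi=\|K_i\|-1$. We may assume that $\chi\ge1+h$. Condition also on $Z_{i+1},\dots,Z_{i+\ell-1}$ and on the component of $Z_i$ orthogonal to $v$. The remaining variable $v\cdot Z_i$ is standard normal. Suppose that two of its values, a distance $\zeta$ apart, both lead to $\mathcal E_i$.

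By \eqref{eq:clip}, neither trajectory is clipped during the window. Each step changes $V$ by at most $Cc^2$ in operator norm, and $\ell c=1/m$. So both trajectories stay in the convex set
\[
\mathcal U=\big\{(b,V):\ |b|\le c/2,\ \|V\|\le3/2,\ \|V-V_i\|\le Cc\big\}.
\]
We measure increments in the norm $(|\dot b|^2+\|\dot V\|_F^2)^{1/2}$. The differential of the step \eqref{eq:dyn} with $\gamma=1$ is
\[
(\dot b,\dot V)\mapsto\beta\Big(\dot b-VV^T\dot b-V\dot V^Tb-\dot Ve,\ \ \dot V-\dot b\,e^T\Sigma-b\,(\dot V^Tb+V^T\dot b)^T\Sigma\Big).
\]
On $\mathcal U$ it differs by at most $Cc$ in norm from the map $\mathcal J(\dot b,\dot V)=((I-V_iV_i^T)\dot b,\dot V)$, whose norm is $\chi$.

At time $i+1$ the two trajectories differ by
\[
\Delta=\pm\beta\bar\eta_isN^{-1/2}\zeta\,\big(V_iv,\ b_iv^T\Sigma\big).
\]
The first component of $\Delta$ has norm at least $\frac34\|\Delta\|$, and it is an eigenvector of $I-V_iV_i^T$ with eigenvalue $-\chi$. At each later step, the difference is multiplied by an average of differentials over a segment in $\mathcal U$. So the difference at time $i+\ell$ lies within
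\[
\big((\chi+Cc)^{\ell-1}-\chi^{\ell-1}\big)\|\Delta\|\le(e^{C/m}-1)\chi^{\ell-1}\|\Delta\|\le\tfrac14\chi^{\ell-1}\|\Delta\|
\]
of $\mathcal J^{\ell-1}\Delta$. Its first component has norm at most $c$. Since $h\ell=m$, we conclude that
\[
c\ge\tfrac12\chi^{\ell-1}\|\Delta\|\ge\tfrac12e^{m/3}\nu^{-2}sN^{-1/2}\zeta,
\]
and so $\zeta\le e^{2\Lambda-m/3}$.

The values of $v\cdot Z_i$ that lead to $\mathcal E_i$ therefore lie in an interval of this length. Hence $\mathbb P(\mathcal E_i)\le e^{2\Lambda-m/3}\le\delta/(2T)$, because $m\ge C_0\Lambda$ and $T/\delta\le e^\Lambda$. A union bound over $i$ finishes the proof.\hfill$\square$

\end{document}
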